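# Maximally additive enlargements in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct maximally additive enlargements of a maximally monotone operator on an arbitrary real Banach space. They come from an explicit iteration which, started at any convex representation of the operator, converges to an autoconjugate one. This removes both the reflexivity assumption and the qualification condition from a theorem of Burachik, Martínez-Legaz, Rezaie and Théra. We give an error estimate of order $2^{-n}$ whose constant is optimal in every nonreflexive space, and we show that the iteration terminates for all operators exactly when the space is reflexive. For subdifferentials, we extend the known inclusion in the $\epsilon$-subdifferential to a maximally additive enlargement, and we prove that its constant is best possible.

## 1 Introduction

Let $X$ be a real Banach space and let $T:X\rightrightarrows X^*$ be maximally monotone. Convex minimization problems, saddle point problems and variational inequalities all lead to the inclusion
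$$0\in T(x).$$
A standard way of approximating this problem is to replace $T$ by an *enlargement* $E(\epsilon,\cdot)$, whose graph contains that of $T$. The model is the $\epsilon$-subdifferential of a convex function, and Svaiter [13] introduced a family $\mathbb E(T)$ of enlargements patterned on it.

An enlargement $E$ is *additive* if
$$\langle x-y,x^*-y^*\rangle\ge-(\epsilon+\eta)\qquad\text{whenever }x^*\in E(\epsilon,x),\ y^*\in E(\eta,y).$$
It is *maximally additive* (*max-add*) if, in addition, no other additive member of $\mathbb E(T)$ contains it. The $\epsilon$-subdifferential is max-add. For a general $T$, max-add enlargements correspond to the *autoconjugate* convex representations of $T$. These are the fixed points of the map $\mathcal Jh(x,x^*):=h^*(x^*,x)$. The following is known about finding them.

- They exist in every Banach space, by an argument of Svaiter [14] based on Zorn's lemma; see also Penot [10].
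- In reflexive spaces, Penot and Zălinescu [11] gave a formula under a constraint qualification. Bauschke and Wang [6] gave one with no qualification, by means of their kernel average.
- Aragón Artacho, Borwein, Martín-Márquez and Yao [2, Section 4.2] asked whether the formula of [6] remains valid in general Banach spaces. They showed that it fails in $c_0$.
- Burachik, Martínez-Legaz, Rezaie and Théra [7] iterated the map $\mathcal Ah:=\frac12(h+\mathcal Jh)$ in reflexive spaces. By [7, Theorem 2.3 and Corollary 2.1], the limit $\mathcal A^\infty h$ is autoconjugate if $\mathcal Jh\le h$ and
$$\operatorname{dom}h=\operatorname{dom}\mathcal Jh.\tag{QC}$$
Without (QC) the conclusion can fail, even for the identity operator [7, Example 2.1].

To our knowledge, no explicit construction was available for general operators beyond reflexive spaces. Our main result, Theorem 3.1, supplies one. We prove that the iterates of the kernel average converge to an autoconjugate representation for every Banach space, every $T$ and every initial $h$. Here "explicit" means that the limit is given by countably many infima and suprema, with no choices made.

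The iteration cannot be cut short. Every nonreflexive space carries an operator for which no iterate is autoconjugate, and our error estimate is sharp in every such space.

We also sharpen two results of [7] on the additive enlargements $\breve T_h$ introduced there. First, the sufficient condition $h=\mathcal Jh$ for $\breve T_h$ to be max-add is also necessary. Second, the inclusion $\breve T_h(\epsilon/2,x)\subset\partial_\epsilon f(x)$ of [7, Theorem 4.1] holds for a max-add enlargement containing $\breve T_h$, and the factor $1/2$ is optimal.

Section 2 fixes the notation, and Section 3 contains the construction. Section 4 applies it to enlargements. Section 5 treats optimality in nonreflexive spaces, and Section 6 treats subdifferentials.

## 2 Basic Definitions

The space $X$ is **not** assumed to be reflexive. Put $Z:=X\times X^*$. As in Simons [12], we work with a symmetric pairing on $Z$. For $z=(x,x^*)$ and $w=(y,y^*)$, set
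$$[z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad \pi(z):=\langle x,x^*\rangle,\qquad\|z\|^2:=\|x\|^2+\|x^*\|^2 .$$
Then $|[z,w]|\le\|z\|\|w\|$, $\ \pi(z-w)=\pi(z)+\pi(w)-[z,w]$, and
$$\pi((1-t)z+tw)=(1-t)\pi(z)+t\pi(w)-t(1-t)\pi(z-w).\tag{1}$$
The indicator function of a set $C$ is denoted by $\delta_C$.

For a proper function $h:Z\to\mathbb R\cup\{+\infty\}$ we have
$$\mathcal Jh(z)=\sup_{w\in Z}\{[z,w]-h(w)\}.$$
The map $\mathcal J$ reverses order and satisfies $\mathcal J^2h\le h$. Equality holds when $h$ is a supremum of functions of the form $[\cdot,w]-c$.

We call $h$ *additive* if $\mathcal Jh\le h$, that is, if $h(z)+h(w)\ge[z,w]$ for all $z,w$. We call it *autoconjugate* if $\mathcal Jh=h$. Note that
$$k\le g,\quad k\text{ additive},\quad g\text{ autoconjugate}\quad\Longrightarrow\quad k=g,\tag{2}$$
since $g=\mathcal Jg\le\mathcal Jk\le k$.

### 2.1 Enlargements of $T$

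From now on, $T$ is maximally monotone.

**Definition 2.1** ([13]). The family $\mathbb E(T)$ consists of the maps $E:\mathbb R_+\times X\rightrightarrows X^*$ that are nondecreasing in $\epsilon$, satisfy $T(x)\subset E(\epsilon,x)$, and obey the following *transportation formula*. If $x_i^*\in E(\epsilon_i,x_i)$ for $i=1,2$ and $t\in[0,1]$, then
$$\epsilon:=(1-t)\epsilon_1+t\epsilon_2+t(1-t)\langle x_1-x_2,x_1^*-x_2^*\rangle\ge0$$
and $(1-t)x_1^*+tx_2^*\in E(\epsilon,(1-t)x_1+tx_2)$.

### 2.2 Convex representations of $T$

Let $\mathcal C(T)$ be the set of convex functions $h\ge\pi$ on $Z$ with $h=\pi$ on $\operatorname{gph}T$. Its norm lower semicontinuous members are the *convex representations* of $T$, and they form the family $\mathcal H(T)$. An example is the Fitzpatrick function [9]
$$\mathcal F_T:=\mathcal J(\pi+\delta_{\operatorname{gph}T}).$$
For $h\in\mathcal C(T)$ put
$$L^h(\epsilon,x):=\{x^*:h(x,x^*)\le\langle x,x^*\rangle+\epsilon\}.$$
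The next facts come from [8, 9]. We include a proof because we need them without lower semicontinuity.

**Lemma 2.1.** *Let $h,k\in\mathcal C(T)$.*

(i) *One has $h\ge\mathcal F_T$ and $\mathcal Jh\in\mathcal H(T)$.*

(ii) *One has $L^h\in\mathbb E(T)$, and $L^h\subset L^k$ if and only if $k\le h$. Moreover, $L^h$ is additive if and only if $h$ is.*

*Proof.* (i) Let $p\in\operatorname{gph}T$ and $0<t<1$. Convexity gives $\pi((1-t)p+tz)\le(1-t)\pi(p)+th(z)$. Use (1), divide by $t$ and let $t\downarrow0$. This yields $h(z)\ge[z,p]-\pi(p)$, so $h\ge\mathcal F_T$ and $\mathcal Jh(p)\le\pi(p)$. Since $h\le\pi+\delta_{\operatorname{gph}T}$, we also have $\mathcal Jh\ge\mathcal F_T\ge\pi$. Finally, $\mathcal Jh$ is convex and lower semicontinuous.

(ii) The transportation formula follows from (1), the convexity of $h$ and the inequality $h\ge\pi$. The other assertions follow because, for $z=(x,x^*)\in\operatorname{dom}h$, the least $\epsilon$ with $x^*\in L^h(\epsilon,x)$ is $h(z)-\pi(z)$. ∎

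## 3 Autoconjugate convex representations of $T$

**Definition 3.1.** For $h\in\mathcal C(T)$, set $\mathcal Ah:=\frac12(h+\mathcal Jh)$ and
$$\mathcal Bh(z):=\inf_{u\in Z}\ \tfrac12\left\{h(z+u)+\mathcal Jh(z-u)+\|u\|^2\right\}.\tag{3}$$

**Remark 3.1.** The function $\mathcal Bh$ is the kernel average of $h$ and $\mathcal Jh$ introduced by Bauschke and Wang. They proved that $\mathcal B\mathcal F_T$ is autoconjugate whenever $X$ is reflexive [6, Theorem 5.7]. The scheme of trapping a limit between iterated averages and their conjugates is taken from [7]. Related schemes go back to Asplund [3]; see also Atteia and Raïssouli [4]. The new ingredient is estimate (5) below, which also applies at points where every iterate is infinite.

**Lemma 3.1.** *If $h\in\mathcal C(T)$, then $\mathcal Bh\le\mathcal Ah$, and both functions are additive members of $\mathcal C(T)$.*

*Proof.* Taking $u=0$ in (3) gives $\mathcal Bh\le\mathcal Ah$. Averaging the inequalities
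$$h(z+u)+\mathcal Jh(w-v)\ge[z+u,w-v],\qquad \mathcal Jh(z-u)+h(w+v)\ge[z-u,w+v],$$
we get
$$\tfrac12\{h(z+u)+\mathcal Jh(z-u)\}+\tfrac12\{h(w+v)+\mathcal Jh(w-v)\}\ge[z,w]-[u,v].\tag{4}$$
Recall that $[u,v]\le\frac12\|u\|^2+\frac12\|v\|^2$. The case $w=z$, $v=u$ of (4) then shows that $\mathcal Bh\ge\pi$. The general case shows that $\mathcal Bh$ is additive, and hence so is the larger function $\mathcal Ah$.

The expression in (3) is jointly convex in $(z,u)$, so $\mathcal Bh$ is convex. On $\operatorname{gph}T$ we have $\pi\le\mathcal Bh\le\mathcal Ah=\pi$. ∎

**Theorem 3.1.** *Let $X$ be any real Banach space, let $T:X\rightrightarrows X^*$ be maximally monotone, and let $h\in\mathcal C(T)$. Put*
$$h_n:=\mathcal B^nh,\qquad l_n:=\mathcal Jh_n,\qquad\mathcal B^\infty h:=\sup_{n\ge1}l_n .$$
*Let $m\ge1$; if $h$ is additive, $m=0$ is also allowed. The following statements hold.*

(i) *For $n\ge m$, one has $l_n\le l_{n+1}\le\mathcal B^\infty h\le h_{n+1}\le h_n$.*

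(ii) *For $n>m$, $t:=2^{m-n}$ and all $z,p\in Z$,*
$$h_n((1-t)z+tp)\le(1-t)\,l_n(z)+t\,h_m(p)+\frac{t(1-t)}2\|z-p\|^2.\tag{5}$$

(iii) *The function $\mathcal B^\infty h$ is an autoconjugate convex representation of $T$. It equals $h$ if $h$ is autoconjugate.*

(iv) *The function $\mathcal B^\infty h$ is the norm lower semicontinuous hull of $\inf_{n\ge1}h_n$. On $\operatorname{dom}h_m$, one has $0\le h_n-l_n\le2^{m-n}(h_m-l_m)$ for $n\ge m$.*

*Proof.* Write $g:=\mathcal B^\infty h$.

(i) For $n\ge m$ the function $h_n$ is additive, so $h_{n+1}\le\mathcal Ah_n\le h_n$ by Lemma 3.1. Applying $\mathcal J$ gives $l_n\le l_{n+1}$. The same holds for every $n\ge1$. For $j\ge n$ we have $l_j\le h_j\le h_n$, whence $g\le h_n$.

(ii) Put $z_t:=(1-t)z+tp$. In the definition of $\mathcal Bh_n(z_{t/2})$, choose $u=\frac t2(p-z)$. Then $z_{t/2}+u=z_t$ and $z_{t/2}-u=z$, so
$$h_{n+1}(z_{t/2})\le\tfrac12h_n(z_t)+\tfrac12l_n(z)+\tfrac{t^2}8\|z-p\|^2.\tag{6}$$
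Taking $n=m$ and $t=1$, and using $l_m\le l_{m+1}$, we obtain (5) for the index $m+1$.

Suppose (5) holds for $n$, and insert it in (6). The coefficients of $l_n(z)$, $h_m(p)$ and $\|z-p\|^2$ become, respectively,
$$1-\frac t2,\qquad\frac t2,\qquad\frac{t(1-t)}4+\frac{t^2}8=\frac12\cdot\frac t2\Big(1-\frac t2\Big).$$
Since $l_n\le l_{n+1}$, this proves (5) for $n+1$.

(iii) As a supremum of members of $\mathcal H(T)$, the function $g$ lies in $\mathcal H(T)$. From $g\le h_n$ we get $\mathcal Jg\ge l_n$ for all $n\ge1$, so $\mathcal Jg\ge g$.

For the reverse inequality, fix $z\in\operatorname{dom}g$ and $p\in\operatorname{gph}T$, and put $\zeta_n:=z+2^{1-n}(p-z)$. By (5) with $m=1$,
$$\|\zeta_n-z\|\to0\qquad\text{and}\qquad\limsup_nh_n(\zeta_n)\le g(z).\tag{7}$$
For every $w\in Z$,
$$[\zeta_n,w]\le h_n(\zeta_n)+l_n(w)\le h_n(\zeta_n)+g(w).$$
In the limit, $[z,w]\le g(z)+g(w)$. Thus $\mathcal Jg\le g$. If $h$ is autoconjugate, then $l_0=h_0$, and (i) gives $g=h$.

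(iv) The function $g$ is lower semicontinuous and lies below $\inf_{n\ge1} h_n$. Together with (7), this proves the first assertion. On $\operatorname{dom}h_m$ we have
$$0\le h_{n+1}-l_{n+1}\le\tfrac12(h_n+l_n)-l_n=\tfrac12(h_n-l_n),$$
which proves the second. ∎

The limit studied in [7] is always the restriction of an explicit autoconjugate function, and [7, Corollary 2.1] is a special case.

**Corollary 3.1.** *Let $h\in\mathcal H(T)$, $D:=\operatorname{dom}h\cap\operatorname{dom}\mathcal Jh$ and $\mathcal A^\infty h:=\inf_{n\ge1}\mathcal A^nh$. Then $\mathcal B^\infty\mathcal A^\infty h$ is an autoconjugate convex representation of $T$ which agrees with $\mathcal A^\infty h$ on $D=\operatorname{dom}\mathcal A^\infty h$. If $h$ is additive and satisfies* (QC)*, the two functions agree everywhere.*

*Proof.* By Lemma 3.1, the functions $\mathcal A^nh$, $n\ge1$, are additive. Hence they decrease and all have domain $D$. Their limit $k$ is therefore an additive member of $\mathcal C(T)$ with domain $D$. The computation in Theorem 3.1(iv) gives
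$$0\le k-\mathcal Jk\le\mathcal A^nh-\mathcal J\mathcal A^nh\to0\quad\text{on }D.$$
Since $\mathcal Jk\le\mathcal B^\infty k\le k$, the first claim follows. Under the extra assumptions we have $k\le h$, so $\mathcal B^\infty k\ge\mathcal Jk\ge\mathcal Jh=+\infty$ outside $D$. ∎

Next we show that finitely many applications of $\mathcal A$ never create an autoconjugate function.

**Theorem 3.2.** *Let $h\in\mathcal H(T)$. Then $\mathcal Ah$ is autoconjugate if and only if $h$ is.*

*Proof.* If $h=\mathcal Jh$, then $\mathcal Ah=h$. Conversely, suppose that $g:=\mathcal Ah$ is autoconjugate. On $\operatorname{dom}g$ define the finite function $d:=h-g=g-\mathcal Jh$. The inequalities $h(z)+\mathcal Jh(w)\ge[z,w]$ and $\mathcal Jh(z)+h(w)\ge[z,w]$ say that
$$|d(z)-d(w)|\le g(z)+g(w)-[z,w]\qquad(z,w\in\operatorname{dom}g).$$
Let $a,b\in\operatorname{dom}g$ have midpoint $c$. For every $w\in\operatorname{dom}g$, the triangle inequality gives
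$$|d(a)-d(b)|\le g(a)+g(b)-2\big([c,w]-g(w)\big).$$
Optimizing over $w$ and using $\mathcal Jg=g$, we obtain
$$|d(a)-d(b)|\le g(a)+g(b)-2g(c).\tag{8}$$

Fix $z\in\operatorname{dom}g$ and $p\in\operatorname{gph}T$. The function $\psi(\tau):=g(p+\tau(z-p))$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Its increments $\Delta_i:=\psi(\frac i{2N})-\psi(\frac{i-1}{2N})$ are nondecreasing in $i$. Applying (8) to $N$ equal pieces of the segment from $p$ to $z$, we get
$$|d(z)-d(p)|\le\sum_{i=1}^N(\Delta_{2i}-\Delta_{2i-1})\le\Delta_{2N}-\Delta_1\longrightarrow0\quad(N\to\infty).$$
As $d(p)=0$, it follows that $h=\mathcal Jh=g$ on $\operatorname{dom}g$. Hence $h\le g$ and $\mathcal Jh\le g$ on all of $Z$. The latter inequality gives $h\ge\mathcal J^2h\ge\mathcal Jg=g$, so $h=g$. ∎

## 4 A family of max-add enlargements

For $h\in\mathcal H(T)$, the enlargement introduced in [7] is
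$$\breve T_h(\epsilon,x):=\{x^*:(x^*,x)\in\partial_{2\epsilon}h(x,x^*)\}.$$
With $z=(x,x^*)$, the defining condition reads $h(z)+\mathcal Jh(z)\le2\pi(z)+2\epsilon$. Thus $\breve T_h=L^{\mathcal Ah}$ in any Banach space, as in [7, Proposition 3.1].

**Definition 4.1.** For $h\in\mathcal C(T)$, put $\widehat T_h:=L^{\mathcal B^\infty h}$.

The following criterion is known; see [14] and [7, Proposition 3.2]. Theorem 3.1 gives it a short proof.

**Proposition 4.1.** *For $h\in\mathcal C(T)$, the enlargement $L^h$ is max-add if and only if $h=\mathcal Jh$.*

*Proof.* Let $h=\mathcal Jh$, and let $E\supset L^h$ be additive. Take $z=(x,x^*)$ with $x^*\in E(\epsilon,x)$. For $w\in\operatorname{dom}h$, additivity gives $\pi(z-w)\ge-\epsilon-(h(w)-\pi(w))$. This means $[z,w]-h(w)\le\pi(z)+\epsilon$. Hence $h(z)=\mathcal Jh(z)\le\pi(z)+\epsilon$, and so $E=L^h$.

Conversely, if $L^h$ is max-add, then $h$ is additive, and $L^h$ is contained in the additive enlargement $\widehat T_h$. The two must coincide, so $h=\mathcal B^\infty h$. ∎

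**Theorem 4.1.** *The following statements hold in every real Banach space.*

(i) *For every $h\in\mathcal C(T)$, the enlargement $\widehat T_h$ is max-add.*

(ii) *Every additive $E\in\mathbb E(T)$ is contained in $\widehat T_{h_E}$, where*
$$h_E(x,x^*):=\langle x,x^*\rangle+\inf\{\epsilon\ge0:x^*\in E(\epsilon,x)\}.$$
*In particular, every max-add enlargement has the form $\widehat T_h$.*

(iii) *For $h\in\mathcal H(T)$, one has $\breve T_h\subset\widehat T_h$. Moreover, $\breve T_h$ is max-add if and only if $h=\mathcal Jh$.*

(iv) *Let $h\in\mathcal C(T)$ be additive, $n\ge1$ and $t:=2^{-n}$. Then $L^{h_n}\subset\widehat T_h\subset L^{l_n}$. If $x^*\in L^{l_n}(\epsilon,x)$ and $y^*\in T(y)$, then*
$$(1-t)x^*+ty^*\in L^{h_n}\big(\epsilon+t\|(x-y,x^*-y^*)\|^2,\ (1-t)x+ty\big).$$

*Proof.* (i) Combine Theorem 3.1(iii) and Proposition 4.1.

(ii) By (1) and the transportation formula, $h_E$ is convex, so $h_E\in\mathcal C(T)$. It is additive because $E$ is. Therefore $E\subset L^{h_E}\subset\widehat T_{h_E}$.

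(iii) The inclusion follows from $\mathcal B^\infty h\le\mathcal Bh\le\mathcal Ah$. The equivalence follows from Proposition 4.1 and Theorem 3.2.

(iv) The inclusions follow from Theorem 3.1(i). Put $z=(x,x^*)$ and $p=(y,y^*)$. Subtracting (1) from (5), with $m=0$, gives
$$(h_n-\pi)((1-t)z+tp)\le(1-t)\epsilon+t(1-t)\big(\tfrac12\|z-p\|^2+\pi(z-p)\big)\le\epsilon+t\|z-p\|^2.\qquad∎$$

## 5 The case of a nonreflexive space

We now show that neither the passage to the limit nor the constant in (5) can be improved in any nonreflexive space. The operators below are modelled on the Gossez-type skew operators used in [5] and [2].

We use the following criterion of Kadec and Pełczyński [1, Theorem 1.5.6]: *a bounded subset of a Banach space which is not relatively weakly compact, and whose norm closure does not contain $0$, contains a basic sequence.*

**Theorem 5.1.** *Let $X$ be nonreflexive and $0<\lambda<\frac12$. There are a maximally monotone operator $T:X\rightrightarrows X^*$ with linear graph, and a point $e\in Z$ with $\|e\|^2\le\lambda^2+(1+\lambda)^2$, such that the following hold.*

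(i) *The function $h:=\pi+\delta_{\operatorname{gph}T}$ is an additive member of $\mathcal H(T)$, and $h_n=\mathcal B^n\mathcal F_T$ for $n\ge1$.*

(ii) *None of the functions $h_n$, $l_n$, $n\ge0$, is autoconjugate.*

(iii) *For $n\ge1$ and $\tau\in\mathbb R$,*
$$h_n(\tau e)\ge\frac{\tau^2}{2(2^n-1)},\qquad 0\le l_n(\tau e)\le2\lambda^2(2^n-1)\tau^2 .$$

*Proof.* Choose $\varphi\in X^*$ with $\|\varphi\|=1+\lambda$. The closed convex set $\{y:\|y\|\le1,\ \langle y,\varphi\rangle=1\}$ contains a translate of a ball of the nonreflexive space $\ker\varphi$. By the criterion above, it contains a basic sequence $(y_j)_{j\ge1}$.

Let $Y$ be the closed span of this sequence, let $y_j^*\in X^*$ extend its coefficient functionals, and put $y_0:=0$. For $z=(x,x^*)$ write $a_j:=\langle x,y_j^*\rangle$ and $b_j:=\langle y_j,x^*\rangle$. Thus $b_0=0$ and $|b_j|\le\|z\|$. Define
$$V:=\{z\in Y\times X^*:\ a_j=\lambda(b_{j-1}-b_{j+1})\text{ for all }j\ge1\},$$
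$$G:=(\{0\}\times Y^\perp)\cup\{(\lambda(y_{j+1}-y_{j-1}),y_j^*):j\ge1\},\qquad e:=(-\lambda y_1,\varphi).$$
Direct substitution shows that $G\cup\{e\}\subset V$ and
$$V=\{z\in Z:[z,w]=0\text{ for all }w\in G\}.\tag{9}$$

For $z\in V$ we have $x=\sum_j a_jy_j$. Hence the following series converge, and they telescope:
$$\langle x,\varphi\rangle=\sum_j a_j=\lambda b_1-\lambda\lim_N(b_N+b_{N+1}),\qquad\pi(z)=\sum_j a_jb_j=-\lambda\lim_Nb_Nb_{N+1}.$$
In particular, $s(z):=\lim_N\frac12(b_N+b_{N+1})$ exists.

Put $c_N:=\frac12(-1)^N(b_N-b_{N+1})$. Then $c_N^2\to s(z)^2+\pi(z)/\lambda$, and $|c_{N+1}-c_N|=\frac12|b_N-b_{N+2}|\to0$. So $r(z):=\lim_Nc_N$ exists as well.

The linear functionals $r$ and $s$ on $V$ satisfy $\pi=\lambda(r^2-s^2)$. They also satisfy $|r(z)|+|s(z)|\le\|z\|$, because $\frac12|b_N-b_{N+1}|+\frac12|b_N+b_{N+1}|=\max\{|b_N|,|b_{N+1}|\}$. By polarization,
$$[z,w]=2\lambda\big(r(z)r(w)-s(z)s(w)\big),\qquad|[z,w]|\le2\lambda\|z\|\|w\|\qquad(z,w\in V).\tag{10}$$
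Moreover, $r=s=0$ on $G$, while $r(e)=0$ and $s(e)=1$.

Let $T$ be the operator whose graph is the closed subspace $W:=\{z\in V:s(z)=0\}$.

(i) Since $\pi=\lambda r^2$ on $W$, the operator $T$ is monotone and $h=\lambda r^2+\delta_W$. We claim that
$$\mathcal F_T=\mathcal Jh=\lambda r^2+\delta_V,\qquad\mathcal J\mathcal F_T=h.\tag{11}$$
Outside $V$ both conjugates are infinite, as we see from (9) by testing with multiples of elements of $G$. For $z\in V$, (10) gives
$$\mathcal Jh(z)=\sup_{w\in W}\lambda\big(2r(z)r(w)-r(w)^2\big)=\lambda r(z)^2,$$
the supremum being attained at $w=z-s(z)e$. The same computation gives $\mathcal J\mathcal F_T=\lambda r^2$ on $W$. Testing with multiples of $e$ gives $\mathcal J\mathcal F_T=+\infty$ on $V\setminus W$. This proves (11).

A point $z$ is monotonically related to $W$ exactly when $\mathcal F_T(z)\le\pi(z)$. By (11), this forces $z\in W$, so $T$ is maximally monotone. By (11) again, $h$ is an additive member of $\mathcal H(T)$ and is not autoconjugate. Replacing $u$ by $-u$ in (3) gives $\mathcal Bh=\mathcal B\mathcal F_T$.

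(ii) We first prove that
$$h_n=\mathcal Jl_n\qquad(n\ge0).\tag{12}$$
The case $n=0$ is (11). Let $n\ge1$. Taking $u=-s(z)e$ in (3), we get
$$0\le\mathcal F_T\le l_n\le h_n\le h_1\le\lambda r^2+\tfrac12\|e\|^2s^2+\delta_V.\tag{13}$$
So $h_n$ has domain $V$ and is bounded on bounded subsets of $V$. It is therefore continuous on $V$, and has a subgradient $\xi\in V^*$ at each $z\in V$.

Since $h_n$ vanishes on the subspace $\ker r\cap\ker s$, so does $\xi$. Hence $\xi$ is a linear combination of $r$ and $s$. By (10), $s=-[\cdot,e]/(2\lambda)$ on $V$. Likewise, either $r=0$, or $r=[\cdot,w_0]/(2\lambda)$ for some $w_0\in W$ with $r(w_0)=1$. Thus $\xi=[\cdot,w]$ on $V$ for some $w\in V$.

It follows that $h_n(z)+l_n(w)=[z,w]$, so $\mathcal Jl_n(z)\ge h_n(z)$. Outside $V$ we have $\mathcal Jl_n\ge\mathcal F_T=+\infty$. As $\mathcal Jl_n=\mathcal J^2h_n\le h_n$, this proves (12). In particular $h_n\in\mathcal H(T)$, and $l_n$ is autoconjugate if and only if $h_n$ is.

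Suppose now that $h_{n+1}$ is autoconjugate for some $n\ge0$. Define
$$k(z):=\inf_{u\in Z}\tfrac12\{h_n(z+u)+l_n(z-u)+2\lambda\|u\|^2\}.$$
The expression in braces is finite only when $z,u\in V$. By (4) and (10), the proof of Lemma 3.1 therefore shows that $k\ge\pi$ and that $k$ is additive. Since $k\le h_{n+1}$, (2) gives $k=h_{n+1}$.

Fix $z\in V$, and let $(u_i)$ be a minimizing sequence in the definition of $\mathcal Bh_n(z)$. Then
$$h_{n+1}(z)=k(z)\le h_{n+1}(z)+o(1)-(\tfrac12-\lambda)\|u_i\|^2,$$
so $u_i\to0$. The lower semicontinuity of $h_n$ and $l_n$ yields $\mathcal Ah_n(z)\le h_{n+1}(z)$. Hence $\mathcal Ah_n=h_{n+1}$, and $h_n$ is autoconjugate by Theorem 3.2. Repeating the argument, we find that $h_0$ is autoconjugate, which contradicts (11).

(iii) Put $\alpha_n:=1/(2^n-1)$. We show by induction that $h_n\ge\frac12\alpha_ns^2$ on $V$. In the infimum defining $h_1(z)$, a finite value requires $u\in V$ and $s(u)=-s(z)$. Since $h$ and $\mathcal F_T$ are nonnegative and $\|u\|\ge|s(u)|$, the case $n=1$ follows. For the inductive step, $l_n\ge0$ gives
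$$h_{n+1}(z)\ge\inf_{\sigma\in\mathbb R}\Big\{\frac{\alpha_n}4(s(z)+\sigma)^2+\frac{\sigma^2}2\Big\}=\frac{\alpha_n}{2(\alpha_n+2)}s(z)^2=\frac{\alpha_{n+1}}2s(z)^2 .$$
Finally, by (10) and (13),
$$0\le l_n(\tau e)\le\sup_{\sigma\in\mathbb R}\{-2\lambda\tau\sigma-\tfrac12\alpha_n\sigma^2\}=2\lambda^2\tau^2/\alpha_n.\qquad∎$$

**Corollary 5.1.** *For a real Banach space $X$, the following are equivalent.*

(a) *$X$ is reflexive.*

(b) *For every maximally monotone $T$ on $X$, the function $\mathcal B\mathcal F_T$ is autoconjugate.*

(c) *For every maximally monotone $T$ on $X$, the function $\mathcal B^n\mathcal F_T$ is autoconjugate for some $n\ge1$.*

*Proof.* The implication (a)⇒(b) is the theorem of Bauschke and Wang recalled in Remark 3.1. Clearly (b)⇒(c), and Theorem 5.1 gives (c)⇒(a). ∎

**Corollary 5.2.** *Let $X$ be nonreflexive and $n\ge1$. In* (5) *with $m=0$, the coefficient $t(1-t)/2$ cannot be replaced by a smaller number valid for all operators on $X$ and all additive $h$. Moreover, for the data of Theorem 5.1,*
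$$\lim_{\lambda\downarrow0}\big(h_n(e)-\mathcal B^\infty h(e)\big)=\frac1{2(2^n-1)}.$$

*Proof.* Let $t=2^{-n}$, and suppose that (5) holds with the coefficient $\theta t(1-t)/2$, where $\theta\ge0$. Take $p=0$ and $z=e/(1-t)$. Theorem 5.1(iii) gives
$$\frac{1}{2(2^n-1)}\le h_n(e)\le2^{n+1}\lambda^2+\frac{\theta\|e\|^2}{2(2^n-1)}.$$
Letting $\lambda\downarrow0$, we get $\theta\ge1$. With $\theta=1$, the same inequalities show that $h_n(e)\to1/(2(2^n-1))$. Since $0\le\mathcal B^\infty h(e)\le h_j(e)$ for every $j$, we also get $\mathcal B^\infty h(e)\to0$. ∎

## 6 The case $T=\partial f$

Let $X$ again be arbitrary, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The function $f^{FY}(x,x^*):=f(x)+f^*(x^*)$ is an autoconjugate convex representation of $T:=\partial f$, and $L^{f^{FY}}(\epsilon,x)=\partial_\epsilon f(x)$.

For reflexive $X$ and $h\le f^{FY}$, it is shown in [7, Theorem 4.1] that $\breve T_h(\epsilon/2,x)\subset\partial_\epsilon f(x)$. We place a max-add enlargement between these two sets.

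**Theorem 6.1.** *Let $h\in\mathcal H(\partial f)$ satisfy $h\le f^{FY}$, and put*
$$\phi:=\tfrac12(\mathcal F_{\partial f}+f^{FY}),\qquad k:=\mathcal J\max\{\phi,\mathcal J\mathcal Ah\}.$$
*Then $\widehat T_k$ is max-add, and for all $\epsilon\ge0$ and $x\in X$,*
$$\breve T_h(\tfrac\epsilon2,x)\subset\widehat T_k(\tfrac\epsilon2,x)\subset\partial_\epsilon f(x).$$
*Moreover, $\breve T_h\ne\widehat T_k$ unless $h=f^{FY}$.*

*Proof.* From $h\ge\mathcal F_{\partial f}$ and $\mathcal Jh\ge f^{FY}$ we get $\phi\le\mathcal Ah$, and hence $\mathcal J\mathcal Ah\le\mathcal J\phi$. We also have $\phi\le f^{FY}\le\mathcal J\phi$ and $\mathcal J\mathcal Ah\le\mathcal Ah$. Therefore
$$q:=\max\{\phi,\mathcal J\mathcal Ah\}\le\rho:=\min\{\mathcal J\phi,\mathcal Ah\}.$$
The function $\phi$ is a supremum of functions of the form $[\cdot,w]-c$, so $\mathcal J^2\phi=\phi$. Consequently $\mathcal J\rho=q$. Since $q\in\mathcal H(\partial f)$, we have $k\in\mathcal H(\partial f)$, and
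$$\mathcal Jk=\mathcal J^2q\le q=\mathcal J\rho\le\mathcal Jq=k=\mathcal J^2\rho\le\rho .$$
Thus $k$ is additive, and $g:=\mathcal B^\infty k$ satisfies $g\le\rho\le\mathcal Ah$. This gives the first inclusion.

Next, $g=\mathcal Jg\ge\mathcal J\rho\ge\phi$. As $\mathcal F_{\partial f}\ge\pi$, we obtain $g-\pi\ge\frac12(f^{FY}-\pi)$, which gives the second inclusion.

By Theorem 4.1(i), $\widehat T_k$ is max-add. If it equals $\breve T_h$, then $h$ is autoconjugate by Theorem 4.1(iii), and $h=f^{FY}$ by (2). ∎

The factor $1/2$ is optimal both here and in [7, Theorem 4.1], already for one function on the plane.

**Example 6.1.** On $X=\mathbb R^2$, let $f(a,b):=\max\{-\ln a,|b|\}$ for $a>0$, and $f(a,b):=+\infty$ otherwise. Take $h:=\mathcal F_{\partial f}$. For $M>0$, put $x:=(\exp(-M),0)$ and $z:=(x,0)$. Since $f(x)=M$ and $\inf f=0$, we have $0\in\partial_\epsilon f(x)$ if and only if $\epsilon\ge M$.

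Every subgradient of $f$ at a point $y=(a,b)$ has the form $y^*=(-\mu/a,b^*)$, with $\mu\in[0,1]$ and $bb^*\ge0$. Hence
$$\langle x-y,y^*\rangle=\mu\big(1-\exp(-M)/a\big)-bb^*\le1,$$
and so $h(z)\le1$.

The two points $\big((\exp(-M),\pm M),(0,\pm1)\big)$ lie in $\operatorname{gph}\partial f$ and have midpoint $z$. At both of them $\mathcal Jh=\pi=M$, so $\mathcal Jh(z)\le M$. Therefore $0\in\breve T_h(\frac{M+1}2,x)$.

Suppose that, for some $c>0$, the inclusion $\breve T_h(c\epsilon,\cdot)\subset\partial_\epsilon f$ holds for all $\epsilon>0$. Then $(M+1)/(2c)\ge M$ for every $M>0$, and hence $c\le\frac12$.
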